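\documentclass[letterpaper,12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{question*}{Question}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oM}{\overline{M}}
\newcommand{\uM}{\underline{M}}
\newcommand{\Bin}{\mathrm{Bin}}
\numberwithin{equation}{section}

\title[Continuous Blackjack: Cube-Root Regret]{Continuous Blackjack: Cube-Root Regret against Monotone Opponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $T$ rounds of continuous blackjack against $n$ unknown opponents, seated in a new random order each round. Each opponent draws a threshold from a fixed law depending on his seat and on the leading score, and is no more likely to beat a higher lead than a lower one. For $T\geq n\geq2$, we show that the minimax regret against the best response is of order $n^{2/3}T^{1/3}$, up to a factor $\log^2T$. A polynomial time strategy attains the upper bound. We then show that this rate is lost if monotonicity is dropped, or if one learns from wins and losses only. Finally, we let the opponents change from round to round. As long as the chance of winning is a non-decreasing, uniformly Lipschitz function of one's score, the regret against the best of $K$ advisers is $O(T^{1/3}\log^{2/3}K)$.
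\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In~\cite{Z}, M. Zhao studied a repeated blackjack game with continuous cards and no limit on the number of hits. We use the following rules:
\begin{itemize}
\item There are $n+1\geq2$ players and $T\geq2$ rounds. Before each round the players are seated in a uniformly random order. The seating and all play are public.
\item In his turn, a player draws independent uniform numbers from $[0,1]$ and adds them up. After each card he decides whether to hit or to stay.
\item His score is the sum, or $0$ if the sum exceeds $1$. The highest score so far in the round is the \emph{lead}.
\item The highest positive score earns one point. If everybody goes bust, no point is given, as in the payoff formulas of~\cite{Z}.
\end{itemize}

A single round is also known as the Showcase Showdown with unlimited spins. Its equilibrium is well understood; see \cite{Z,BFGOR} and the references in the latter. Zhao's main concern, however, was the long term payoff against opponents who do not play the equilibrium. He described each opponent by one unknown curve for each seat, giving the probability that the opponent fails to beat the lead. He proposed a plug-in strategy and a bandit strategy, without a regret bound for either. He also pointed out the main obstacle: the best response may be different for each of the $(n+1)!$ seatings.

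\begin{question*}
How many points does it cost not to know the opponents, and which strategy keeps this cost smallest?
\end{question*}

We answer this, up to a factor $\log^2T$, for stationary threshold opponents whose curves are non-decreasing. These include all the stable games of~\cite{Z}. For $T\geq n\geq2$, the minimax regret lies between
\[
C^{-1}n^{2/3}T^{1/3}\qquad\text{and}\qquad C\,n^{2/3}T^{1/3}\log^2T,
\]
where $C$ is an absolute constant. The benchmark knows all the opponents and adapts to every seating. The curves need not be continuous.

We know of no earlier regret bound for this game. General methods for learning stopping problems give regret of order $\sqrt T$ \cite{AGNZ,HKS}. Ankirchner and Thiel~\cite{AT} obtain $\log T$ in a parking problem, where only an integrated quantity has to be estimated. The exponent $1/3$ itself occurs in the work of Rigollet and Zeevi~\cite{RZ} on bandits with one covariate, under a Lipschitz condition and a margin condition. Chatterjee and Sen~\cite{CS} use confidence bands for bandits with rewards monotone in the covariate. Our strategy is closest to that of Han, Zhou and Weissman~\cite{HZW}, who obtain regret $\widetilde O(\sqrt T)$ in first-price auctions. We borrow their idea of eliminating actions from below, so that independent contexts supply data to one another. The new difficulty here is that there are $n(n+1)$ unknown curves, which enter through products and censor each other's observations. We show that they cost only as much as $n$ curves, up to logarithms.

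In Section~\ref{sec:br} we study the best response, and in Section~\ref{sec:strategy} we define our strategy. Section~\ref{sec:upper} proves the \textbf{upper bound}. Section~\ref{sec:lower} proves the \textbf{lower bound}. It also shows, for $T\geq n\geq2$, that bandit strategies of Zhao's type can lose order $\sqrt{nT}$, and that without monotonicity every strategy can lose order $n^{1/3}T^{2/3}$. Section~\ref{sec:adv} treats \textbf{nonstationary opponents} who keep the winning probability monotone and Lipschitz.

Throughout, $C$ and $c_1,c_2,\dots$ are positive absolute constants, and $C$ may change from line to line. We write $a\vee b=\max(a,b)$ and set $\sup\emptyset=0$. The horizon $T$ is known.

\section{Best Response}\label{sec:br}

We call the player of interest the \emph{learner}. To use the \emph{threshold} $a\in[0,1]$ means to hit until the sum exceeds $a$. By \cite[Lemma 2.1]{Z}, the score then has density $e^a$ on $(a,1]$, and is $0$ otherwise.

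\begin{defn}[Monotone Opponents]
A \emph{role} $d$ is a pair consisting of an opponent and a seat. The opponents are \emph{stationary} if each of them, in role $d$ and facing the lead $t$, draws a threshold with fresh randomness from a law depending only on $(d,t)$. Let $v_d(t)$ be the probability that he beats this lead, and let $L_d=1-v_d$. Stationary opponents are \emph{monotone} if every $L_d$ is non-decreasing.
\end{defn}

Fixed thresholds, thresholds of the form $a\vee t$, and their mixtures are all monotone. In particular, so is the Nash equilibrium.

Let $V$ be the winning probability in one round of a learner who knows the opponents and stops optimally. Put $W=TV$. The \emph{regret} $R_T$ of a strategy is $W$ minus its expected number of points. Until the end of Section~\ref{sec:upper}, the opponents are monotone.

\subsection{One Round}

We identify a seating $\sigma$ with its set of $n$ roles. Let $F\subset\sigma$ be the roles behind the learner, ordered by seat, and let $\ell$ be the lead she faces. Suppressing $\sigma$, define
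\[
M(t)=\prod_{d\in F}L_d(t),\qquad
S_d(t)=\one\{d\in F\}\prod_{d'\in F,\ d'\prec d}L_{d'}(t).
\]
A score $t>\ell$ wins with probability $M(t)$. It is still the lead when $d$ plays with probability $S_d(t)$. Put
\[
J(t)=\int_t^1M(x)\,dx,\qquad D=J-M,\qquad A=\sup\{t:D(t)>0\}.
\]
A threshold $a\geq\ell$ wins with probability $E(a)=e^aJ(a)$, and $E'(a)=e^aD(a)$ almost everywhere. The threshold $A\vee\ell$ is optimal among all stopping rules. This is the one-stage look-ahead rule \cite[Proposition 1]{BFGOR} for the non-decreasing reward $M(t)\one\{t>\ell\}$. Thus $V=\E\,E(A\vee\ell)$.

No threshold beats $t$ with probability above $(1-t)e^t$. Hence $J>0$ on $[0,1)$, and $D/J$ is non-increasing there. For $0<g\leq1$, let
\[
y(g)=\sup\{t:D(t)>gJ(t)\}.
\]

\begin{lemma}\label{lem:gap}
We have $A-2g\leq y(g)\leq A$. Moreover, for $0\leq b\leq A$,
\[
E(A)-E(b)\leq eJ(A)\int_0^1(y(g)-b)_+\,dg.
\]
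\end{lemma}
\begin{proof}
For $t<A$ we have $M(t)\leq J(A)$, so $J(t)\geq(1+A-t)M(t)$. It follows that $D(t)/J(t)\geq(A-t)/2$, which gives the first claim. For the second, write $E'=E\cdot D/J$ and use $E(t)\leq E(A)\leq eJ(A)$.
\end{proof}

\subsection{Crowded Levels}

Fix
\[
\lambda=10\log T,\qquad \Gamma=4(n+1)\lambda .
\]
We use the inequality of Carlen, Lieb and Loss~\cite{CLL}: the permanent of a $k\times k$ matrix is at most $k!\,k^{-k/2}$ times the product of the Euclidean norms of its columns. Given numbers $f_d\in[0,1]$, apply it to the matrix of players and seats with entries $1-f_d$, and with ones in the learner's row. Since $(1-f_d)^2\leq1-f_d$, we get
\begin{equation}\label{eq:perm}
\E\prod_{d\in\sigma}(1-f_d)\leq\exp\Big(-\frac1{2(n+1)}\sum_df_d\Big).
\end{equation}
Here and below, $\sum_d$ runs over all $n(n+1)$ roles. Call a level $t$ \emph{crowded} if $\sum_dv_d(t)>\Gamma$.

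\begin{lemma}\label{lem:crowd}
If $t$ is crowded, then $(1-t)\,\E[\one\{\ell\leq t\}M(t)]\leq e^{-\lambda}$.
\end{lemma}
\begin{proof}
Condition on $\sigma$. Suppose a role $d$ ahead of the learner faces a lead $x\leq t$. He beats it with probability $v_d(x)\geq v_d(t)$. Given this event and his threshold $a$, the new lead is uniform on $(a\vee x,1]$. Therefore his turn multiplies the expectation of $(1-\text{lead})\one\{\text{lead}\leq t\}$ by at most $1-v_d(t)/2$. A role behind the learner contributes the factor $L_d(t)\leq1-v_d(t)/2$ to $M(t)$. Hence
\[
(1-t)\,\bp(\ell\leq t\mid\sigma)\,M(t)\leq\prod_{d\in\sigma}\big(1-v_d(t)/2\big),
\]
and we apply \eqref{eq:perm}.
\end{proof}

Let $t_0$ be the supremum of the crowded levels, and let $\bar v_d=\sup_{t>t_0}v_d(t)$. By monotonicity, every $t<t_0$ is crowded, and
\begin{equation}\label{eq:budget}
\sum_d\bar v_d\leq\Gamma .
\end{equation}
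\textbf{Scores below $t_0$ almost never win. Above $t_0$, all the roles together have total strength only $O(n\log T)$.}

\section{The Rising Threshold Strategy}\label{sec:strategy}

\subsection{Definition}

Divide the game into epochs of lengths $1,2,4,\dots$, the last one possibly cut short. During an epoch the learner uses the threshold $a(\sigma)\vee\ell$, where the function $a$ is fixed. Initially $a=0$. We describe how an epoch of length $N$ produces the next function $a'$.

For an interval $I$, let $N_d(I)$ be the number of rounds of the epoch in which role $d$ played while the learner held the lead with a score in $I$. Let $B_d(I)$ be the number of these rounds in which $d$ beat her. A \emph{grid point} is a multiple of $1/T$ in $[0,1]$. A \emph{grid interval} is empty or is a closed interval whose endpoints are grid points. For a seating $\sigma$, a grid interval $I$ and an integer $1\leq s\leq T$, define
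\begin{align*}
U(I,s)&=e^{\lambda/s}\prod_{d\in F}\Big(1-\frac{B_d(I)}{N_d(I)+s}\Big),\\
\Lambda(I,s)&=e^{-\lambda/s}\prod_{d\in F}\Big(1-\frac{B_d(I)}{N_d(I)-s}\Big)_+ .
\end{align*}
A factor of $\Lambda$ is taken to be $0$ if $N_d(I)\leq s$. These are shifted Kaplan--Meier estimators~\cite{KM}, with the seat in place of time. Put
\[
\oM(x)=\min_{I\subset[x,1],\ s}U(I,s),\qquad
\uM(x)=\max_{I\subset[0,x],\ s}\Lambda(I,s).
\]
We also need one statistic that does not depend on $\sigma$:
\[
\hat\Phi(z)=\sum\frac1{N_d([z,t])}.
\]
This sum has one term for each round in which the learner took the lead with a score $t\geq z$ and then lost it; $d$ is the role that took it from her.

Finally, $a'(\sigma)$ is the largest of $a(\sigma)$ and the grid points $x$ satisfying
\begin{equation}\label{eq:tests}
\oM(x)<\int_x^1\uM(t)\,dt\qquad\text{or}\qquad\hat\Phi(x)\geq2\Gamma\lambda .
\end{equation}
\textbf{The first test certifies that one should hit at $x$ in this seating. The second certifies that $x$ is crowded, and applies to all seatings at once.}

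\subsection{Confidence Bounds}

\begin{lemma}\label{lem:bin}
Let $X\sim\Bin(k,p)$ and let $s\geq1$ be an integer. Then
\begin{gather*}
\E\Big(\frac{k+s}{X+s}\Big)^s\leq p^{-s},\qquad
\E\Big(\frac{(X-s)_+}{k-s}\Big)^s\leq p^s\quad\text{if }k>s,\\
\E\Big(\frac{X+s}{k+s}\Big)^s\leq\Big(p+(1-p)\min\Big(1,\frac{2s}{k+s}\Big)\Big)^s .
\end{gather*}
\end{lemma}
\begin{proof}
The first two expectations are at most, respectively,
\[
\E\prod_{i=1}^s\frac{k+i}{X+i}=p^{-s}\,\bp\big(\Bin(k+s,p)\geq s\big),
\qquad
\E\prod_{i=0}^{s-1}\frac{X-i}{k-i}=p^s .
\]
For the third, we may assume $k>s$. Fill an urn with $s$ white balls and $k$ balls that are independently white with probability $p$. The expectation is the probability that $s$ draws with replacement are all white. Given the previous draws, the next ball is a previously unseen one of the $k$ with probability at least $(k-s)/(k+s)$. In that case it fails to be white with probability $1-p$.
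\end{proof}

From now on assume $n<T$. Fix an epoch of length $N\leq T$ and condition on all earlier epochs. Its rounds are then independent and identically distributed. Let $(\sigma,\ell)$ come from a fresh round, independent of the epoch, and put
\[
b=a(\sigma)\vee\ell,\qquad b'=a'(\sigma)\vee\ell .
\]
Expectations are over both the epoch and the fresh round. The mean counts $m_d(I)=\E N_d(I)$ form the measure
\begin{equation}\label{eq:m}
m_d(dt)=N\,\E\big[e^b\one\{b<t\}S_d(t)\big]\,dt .
\end{equation}
Define
\[
\Psi(z,t)=\sum_d\frac{S_d(t)v_d(t)}{\lambda+m_d([z,t])},\qquad
\Phi(z)=\sum_d\int_z^1\frac{v_d(t)\,m_d(dt)}{\lambda+m_d([z,t])} .
\]
Note that $\Psi$ depends on $\sigma$ only, and $\Phi$ is not random. Write $I^\circ$ for the largest grid interval contained in $I$.

\begin{lemma}\label{lem:good}
With probability at least $1-CT^{-6}$, all of the following hold.
\begin{enumerate}
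\item[(i)] $\uM\leq M\leq\oM$.
\item[(ii)] For all roles $d$ and intervals $I$,
\[
N_d(I^\circ)\geq m_d(I)/2-2\lambda,\qquad N_d(I)\leq3(m_d(I)+\lambda).
\]
\item[(iii)] For all $x\leq z\leq t$ and integers $s$ with $\lambda\leq s\leq T$,
\[
\oM(x)\leq e^{2\lambda/s}\big(M(t)+16s\,\Psi(z,t)\big).
\]
\item[(iv)] Every grid point $z$ with $\hat\Phi(z)\geq2\Gamma\lambda$ is crowded.
\item[(v)] Every grid point $z$ with $\Phi(z)\geq14\Gamma\lambda$ has $\hat\Phi(z)\geq2\Gamma\lambda$.
\end{enumerate}
We call this the \emph{good event}.
\end{lemma}
\begin{proof}
Fix $\sigma$. We shall exclude at most $CT^4$ events, each of probability at most $e^{-\lambda}=T^{-10}$.

We reveal the epoch \emph{seat by seat}: first all $N$ seatings, then the play in the first seat of every round, then the play in the second seat, and so on. Just before the seat of $d$ is revealed, we know the rounds counted by $N_d(I)$ and the learner's scores in them. In these rounds $d$ beats her independently, with probability $v_d(t)$ at score $t$. So for $I=[x,y]$, the conditional law of $X_d=N_d(I)-B_d(I)$ lies stochastically between $\Bin(N_d(I),L_d(x))$ and $\Bin(N_d(I),L_d(y))$.

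The roles in $F$ occupy distinct seats. We can therefore multiply the bounds of Lemma~\ref{lem:bin} over $F$ by successive conditioning. By Markov's inequality, each of the following fails with probability at most $e^{-\lambda}$:
\begin{gather}
U(I,s)\geq M(x),\qquad\Lambda(I,s)\leq M(y),\label{eq:valid}\\
U(I,s)\leq e^{2\lambda/s}\prod_{d\in F}\big(L_d(y)+v_d(y)\rho_d\big),
\quad\rho_d:=\min\Big(1,\frac{2s}{N_d(I)+s}\Big).\label{eq:power}
\end{gather}
Statement (i) follows from \eqref{eq:valid}; the empty interval gives only trivial bounds.

By Chernoff's bound, a sum of independent $[0,1]$-valued variables with mean $\mu$ falls below $\mu/2-\lambda$, or exceeds $2\mu+\lambda$, each with probability at most $e^{-\lambda}$. Apply this to the counts of grid intervals. Rounding an interval to the grid changes its $m_d$-measure by at most $2eN/T<\lambda$. This gives (ii).

For (iii), use \eqref{eq:power} with $I=[z,t]^\circ$. Replacing $y$ by $t$ can only increase its right-hand side, and the resulting bound is trivial if $I$ is empty. By telescoping,
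\[
\prod_{d\in F}\big(L_d(t)+v_d(t)\rho_d\big)\leq M(t)+\sum_dS_d(t)v_d(t)\rho_d .
\]
By (ii), $N_d(I)+s\geq N_d(I)/4+\lambda\geq(m_d([z,t])+\lambda)/8$, which gives (iii).

For (iv), let $z$ be uncrowded. The observations of role $d$ above $z$ have the weights $1,\frac12,\frac13,\dots$ in $\hat\Phi(z)$. These weights are known before the seat of $d$ is revealed, and their sum is at most $\lambda$. Each is collected with probability at most $v_d(z)$. Hence $\E e^{\hat\Phi(z)}\leq e^{(e-1)\Gamma\lambda}$, and $\bp(\hat\Phi(z)\geq2\Gamma\lambda)\leq e^{-\lambda}$.

For (v), replace each denominator in $\hat\Phi(z)$ by $\lambda+m_d([z,t])$. The result is a sum of independent $[0,1]$-valued variables with mean $\Phi(z)$. It is at most $3\hat\Phi(z)$ by (ii). Chernoff's bound gives $3\hat\Phi(z)\geq\Phi(z)/2-\lambda$, and (v) follows.
\end{proof}

\begin{remark}
No union bound over seatings is needed, because the current seating is independent of the past.
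\end{remark}

\section{Upper Bound}\label{sec:upper}

We keep the notation of the previous section.

\subsection{The Lower Estimate}

A single role with too little data makes $\Lambda$ vanish. The next lemma shows that the resulting loss scales with $n$, rather than with the number of roles.

\begin{lemma}\label{lem:lcb}
Let $0\leq x<x'\leq1$ and let $s$ be an integer with $\lambda\leq s\leq T$. Then
\[
(x'-x)\,\E\Big[\one\{b\leq x\}\big(e^{-2\lambda/s}M(x)-\uM(x')\big)_+\Big]\leq\frac{C\,\Gamma s}{N}.
\]
\end{lemma}
\begin{proof}
If $x$ is crowded, this follows from Lemma~\ref{lem:crowd}. So assume $\sum_dv_d(x)\leq\Gamma$. Events of probability $O(T^{-6})$ may be ignored. Let $I=[x,x']$. By \eqref{eq:m},
\begin{equation}\label{eq:reach}
(x'-x)\,\E[\one\{b\leq x\}S_d(x)]\leq m_d(I)/N .
\end{equation}
Call $d$ \emph{light} if $m_d(I)<16s$.

\emph{Seatings in which $F$ contains a light role.}
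Let $\mathcal L$ consist of the $\lceil\Gamma\rceil$ light roles with the latest seats, or of all light roles if there are fewer. Suppose $F$ contains a light role but no member of $\mathcal L$. Then $|\mathcal L|=\lceil\Gamma\rceil$, and all the seats of $\mathcal L$ are behind the learner. Thus $\sigma\cap\mathcal L=\emptyset$, which has probability at most $e^{-\lambda}$ by \eqref{eq:perm}. Otherwise some $d\in\mathcal L$ belongs to $F$, and $M(x)\leq S_d(x)$. By \eqref{eq:reach}, these seatings contribute at most $16s\lceil\Gamma\rceil/N$.

\emph{The other seatings.}
Fix such a seating and write $N_d=N_d(I^\circ)$. On the good event, $N_d\geq m_d(I)/4\geq4s$ for all $d\in F$. Using extra randomness as each seat is revealed, increase $B_d(I^\circ)$ to a variable $B'_d$ with conditional law $\Bin(N_d,v_d(x))$. Put
\[
P^\pm=\prod_{d\in F}\Big(1-\frac{B'_d}{N_d\pm s}\Big)_+ .
\]
Then $\uM(x')\geq e^{-\lambda/s}P^-$. As in \eqref{eq:valid}, we have $P^+\geq e^{-\lambda/s}M(x)$ except with probability $e^{-\lambda}$. So it suffices to bound $P^+-P^-$. On the good event,
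\[
\frac1{N_d-s}-\frac1{N_d+s}\leq\frac{3s}{N_d^2}\leq\frac{12s}{N_d\,m_d(I)},
\]
and telescoping gives
\[
P^+-P^-\leq\sum_{d\in F}\frac{12s}{m_d(I)}\,\frac{B'_d}{N_d}\prod_{d'\in F,\ d'\prec d}\Big(1-\frac{B'_{d'}}{N_{d'}}\Big).
\]
Interpret $B'_d/N_d$ as $v_d(x)$ when $N_d=0$. By successive conditioning, the right-hand side has mean $12s\sum_{d\in F}S_d(x)v_d(x)/m_d(I)$ over the epoch. Now average over the fresh round and use \eqref{eq:reach}. The contribution is at most $12s\sum_dv_d(x)/N\leq12s\Gamma/N$.
\end{proof}

\subsection{One Epoch}

\begin{prop}\label{prop:tail}
For $0<w\leq g\leq1$,
\[
\E\big[J(A)\,\one\{y(g)-b'>w\}\big]\leq\frac{Cn\lambda^3}{Ng^2w}.
\]
\end{prop}
\begin{proof}
We may assume $Ng^2w\geq\lambda^3$. Put
\[
y=y(g),\qquad u=w/7,\qquad\epsilon=g/16,\qquad s=\lceil\lambda/\epsilon\rceil .
\]
Then $u\geq1/T$ and $\lambda\leq s\leq T$. Let $\mathcal B$ be the intersection of the good event with $\{y-b'>7u\}$. On $\mathcal B$, choose a grid point $x\in(y-7u,y-6u]$. Since $b\leq b'<x$, the first test in \eqref{eq:tests} failed at $x$:
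\begin{equation}\label{eq:failed}
\int_x^1\uM(t)\,dt\leq\oM(x).
\end{equation}
We estimate the two sides.

\emph{The left-hand side.}
We use a geometric partition, as in Birg\'e~\cite{B}. Let $x_k=1-(1-\epsilon)^k$ and $\delta_k=x_{k+1}-x_k$, and put
\[
Z_0=\sum_{k\geq1}\delta_k\one\{b\leq x_k\}\big(e^{-2\epsilon}M(x_k)-\uM(x_{k+1})\big)_+ .
\]
The terms with $k>s$ add up to at most $e^{-\lambda}$. So Lemma~\ref{lem:lcb} gives $\E Z_0\leq C\Gamma s^2/N$. Both $M$ and $\uM$ are non-decreasing, and $\delta_{k+1}=(1-\epsilon)^2\delta_{k-1}$. Hence on $\mathcal B$,
\begin{equation}\label{eq:left}
\begin{split}
\int_x^1\uM(t)\,dt&\geq\sum_{k:\,x_k>x}\delta_{k+1}\uM(x_{k+1})\\
&\geq e^{-2\epsilon}(1-\epsilon)^2\sum_{k:\,x_k>x}\delta_{k-1}M(x_k)-Z_0
\geq(1-4\epsilon)J(x)-Z_0 .
\end{split}
\end{equation}

\emph{The right-hand side when $y-u\geq t_0$.}
Let $\Omega=\{y-u\geq t_0,\ y-2u\geq b\}$. This event depends only on the fresh round. Put
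\[
Z_1=\one_\Omega\,\frac{16s}u\int_{y-u}^y\Psi(t-u,t)\,dt .
\]
For $x\leq t<y$ we have $M(t)\leq(1-g)J(t)\leq(1-g)J(x)$. Averaging Lemma~\ref{lem:good}(iii) over $t\in(y-u,y)$, with $z=t-u$, gives
\begin{equation}\label{eq:right1}
\oM(x)\leq e^{2\epsilon}\big((1-g)J(x)+Z_1\big).
\end{equation}
To bound $\E Z_1$, define the measures
\[
\nu_d(dt)=N\,\E\big[\one_\Omega\one\{y-u<t<y\}S_d(t)\big]\,dt .
\]
For each $(\sigma,\ell)$, the function $t'\mapsto\one\{b<t'\}S_d(t')$ is non-decreasing. For $t\geq u$, its integral over any subset of $[0,t]$ of length at most $u$ is therefore at most its integral over $[t-u,t]$. Taking expectations and comparing with \eqref{eq:m}, we obtain
\[
\nu_d([0,t])\leq m_d([t-u,t]).
\]
Each $\nu_d$ is carried by $(t_0\vee u,1]$ and has mass at most $N$. So by \eqref{eq:budget},
\[
\E Z_1\leq\frac{16s}{Nu}\sum_d\bar v_d\int\frac{\nu_d(dt)}{\lambda+\nu_d([0,t])}
\leq\frac{16s\Gamma\log(1+N)}{Nu}\leq\frac{16s\Gamma\lambda}{Nu}.
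\]

\emph{The right-hand side when $y-u<t_0$.}
If this case never occurs on $\mathcal B$, put $Z_2=0$. When it occurs, $t_0>x+5u$. We can then fix a non-random grid point $z\in(t_0-4u,t_0-3u]$, and we have $z>x>b'$. Thus the second test in \eqref{eq:tests} failed at $z$. By Lemma~\ref{lem:good}(v), the non-random number $\Phi(z)$ is less than $14\Gamma\lambda$. Put
\[
Z_2=\one\{b\leq z\}\,\frac1u\int_{t_0-2u}^{t_0-u}\big(M(t)+16s\Psi(z,t)\big)\,dt .
\]
In the present case, Lemma~\ref{lem:good}(iii) gives
\begin{equation}\label{eq:right2}
\oM(x)\leq e^{2\epsilon}Z_2 .
\end{equation}
The levels in the integral are crowded and satisfy $1-t\geq u$. By Lemma~\ref{lem:crowd} and \eqref{eq:m},
\[
\E Z_2\leq\frac{e^{-\lambda}}u+\frac{16s\,\Phi(z)}{Nu}\leq\frac{Cs\Gamma\lambda}{Nu}.
\]

\emph{Conclusion.}
We have $e^{2\epsilon}(1-g)\leq1-12\epsilon$ and $J(x)\geq J(A)$. Combining \eqref{eq:failed}--\eqref{eq:right2} yields
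\[
8\epsilon\,J(A)\one_{\mathcal B}\leq Z_0+2Z_1+2Z_2 .
\]
Since $s\leq17\lambda/g$ and $w\leq g$, the right-hand side has mean at most $Cn\lambda^3/(Ngw)$. Divide by $8\epsilon$ and add $CT^{-6}$ for the complement of the good event.
\end{proof}

\subsection{The Whole Game}

\begin{theorem}\label{thm:main}
Let $n\geq1$ and $T\geq2$. Against any $n$ stationary monotone opponents, the rising threshold strategy has regret
\[
R_T\leq C\,n^{2/3}W^{1/3}\log^2T\leq C\,n^{2/3}T^{1/3}\log^2T .
\]
It runs in time polynomial in $n$ and $T$.
\end{theorem}
\begin{proof}
If $W\leq n$, then $R_T\leq W\leq n^{2/3}W^{1/3}$. So assume $W>n$, and in particular $T>n$.

Consider a round in the epoch following one of length $N$. The learner uses the threshold $b'$. Except with probability $CT^{-5}$, the good event holds for the current seating and every earlier epoch. By Lemma~\ref{lem:good}(i) and (iv), each point that has passed a test is then at most $A\vee t_0$.

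If $b'>A\vee\ell$, it follows that $b'\leq t_0$. Since $-E'\leq eM$, the expected loss from this case is, by Lemma~\ref{lem:crowd}, at most
\[
e\int_0^{t_0}\E[\one\{\ell\leq t\}M(t)]\,dt
\leq e\int_0^1\min\Big(1,\frac{e^{-\lambda}}{1-t}\Big)dt\leq CT^{-5}.
\]

If $b'<A\vee\ell$, then $\ell\leq b'<A$. By Lemma~\ref{lem:gap}, the expected loss from this case is at most
\[
e\int_0^1\!\!\int_0^1p(g,w)\,dw\,dg,\qquad p(g,w):=\E\big[J(A)\one\{y(g)-b'>w\}\big].
\]
On the event in this expectation the optimal payoff is $e^AJ(A)$, so $p\leq V$. For $w>g$, Lemma~\ref{lem:gap} gives $p(g,w)\leq p(w/3,w/3)$. Put $\kappa=n\lambda^3/N$. Proposition~\ref{prop:tail} now shows, for all $g,w\in(0,1]$,
\[
p(g,w)\leq C\min\Big(V,\ \frac{\kappa}{w\,(g\vee w)^2}\Big).
\]
The function $\min(1,w^{-1}(g\vee w)^{-2})$ is integrable over $(0,\infty)^2$. Rescaling both variables by $(\kappa/V)^{1/3}$, we find $\iint p\leq CV^{1/3}\kappa^{2/3}$.

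The epoch has at most $2N$ rounds. Summing over the powers of two $N\leq T$,
\[
R_T\leq C+C\sum_NN\,V^{1/3}\Big(\frac{n\lambda^3}N\Big)^{2/3}\leq C\,n^{2/3}W^{1/3}\lambda^2 .
\]
The running time is computed in the Appendix.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Following~\cite{Z}, stationary opponents are \emph{rational} if they never use a threshold below the lead, and use the lead itself in the last seat. They are \emph{$c$-stable} if, in addition, every $L_d$ is non-decreasing and $c$-Lipschitz.

Call a strategy \emph{payoff-only} if it picks a threshold using only the current seating and lead, private randomness, and the learner's past seatings, leads, thresholds and points. The reinforcement learning strategy of~\cite{Z} is of this kind.

\begin{theorem}\label{thm:lower}
Let $T\geq n\geq2$.
\begin{enumerate}
\item[(a)] Every strategy has $R_T\geq C^{-1}n^{2/3}T^{1/3}$ against some $3$-stable opponents.
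\item[(b)] Every payoff-only strategy has $R_T\geq C^{-1}\sqrt{nT}$ against some $3$-stable opponents.
\item[(c)] Every strategy has $R_T\geq C^{-1}n^{1/3}T^{2/3}$ against some rational opponents whose curves are $C$-Lipschitz but not necessarily monotone.
\end{enumerate}
Parts (a) and (c) hold even if the opponents' thresholds are revealed after each round.
\end{theorem}
\begin{proof}
We use Assouad's method of testing one sign at a time. Let $\phi(t)=(1-t)e^t$. Any opponent in the last seat uses the lead $t$ as threshold. Opponent $1$ in seat $j\in\{2,\dots,n\}$ uses the threshold $t$ with probability $q_j(t)$, and the threshold $1$ otherwise. All other roles use the threshold $1$.

A round has \emph{type $j$} if opponent $1$ is in seat $j$ and the learner is ahead of him. In such a round,
\[
\ell=0,\qquad M=(1-q_j\phi)(1-\phi).
\]
The types $2,\dots,n$ have total probability $\frac{n-1}{2(n+1)}\geq\frac16$.

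Let $Q(x)$ be the optimal winning probability of a learner who hits at the sum $x$. It is the unique bounded solution of $Q(x)=\int_x^1\max(M,Q)$. If her first card is $x$, a wrong decision costs at least $|Q(x)-M(x)|$. Under any stopping rule, her final sum after hitting at $x$ has density at most $e$ on $[x,1]$, because the renewal density there is $e^{t-x}$. So two curves $M,\tilde M$ satisfy
\begin{equation}\label{eq:Q}
\|Q-\tilde Q\|_\infty\leq e\,\|M-\tilde M\|_{L_1}.
\end{equation}
Let $M_0,Q_0,A_0$ correspond to $q_j=1/2$. Then $A_0\in(0,1)$ is an absolute constant, $M_0$ and $Q_0$ are Lipschitz, and $Q_0(x)=e^{A_0-x}M_0(A_0)$ for $x\leq A_0$.

(a) For $h$ below a small absolute constant and signs $\theta_j\in\{\pm1\}$, take
\[
q_j(t)=\frac12+\theta_j\,\frac{A_0}8\,\big(h-|t-A_0|\big)_+ .
\]
Then $q_j\in[\frac14,\frac34]$. On the perturbed interval, $t\geq A_0/2$ and $(q_j\phi)'\leq e^t(A_0/8-t/4)\leq0$. Also $|(q_j\phi)'|\leq3$. Hence the opponents are $3$-stable.

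By \eqref{eq:Q}, the perturbation changes $Q$ by $O(h^2)$. It changes $M(A_0)$ by a constant multiple of $-\theta_jh$. Consequently, in a round of type $j$,
\[
\theta_j\big(Q(x)-M(x)\big)\geq c_1h\qquad\text{for }|x-A_0|\leq c_2h .
\]
When her first card falls in this window, the learner must guess $\theta_j$.

Suppose that flipping any one sign changes the law of her observations by at most $1/2$ in Kullback--Leibler divergence. By Pinsker's inequality, under uniform random signs each guess is wrong with probability at least $1/4$. Since no round has negative expected regret, some choice of signs gives
\begin{equation}\label{eq:assouad}
R_T\geq T\cdot\tfrac16\cdot2c_2h\cdot\tfrac14\cdot c_1h .
\end{equation}
The sign $\theta_j$ is used only when opponent $1$ is in seat $j$ and faces a lead within $h$ of $A_0$. Only the learner can produce this lead, so the probability is at most $2eh/(n+1)$ per round. His choice of threshold then contributes a divergence of at most $Ch^2$. By the chain rule, the total is at most $CTh^3/n$. Take $h=c_3(n/T)^{1/3}$ in \eqref{eq:assouad}.

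(b) Use the same opponents. If opponent $1$ plays before the learner, he faces the lead $0$, and the signs play no part. So a payoff-only strategy sees $\theta_j$ only through its points in rounds of type $j$. For a threshold $a\geq A_0+h$, the winning probability $E(a)$ does not depend on $\theta_j$. For smaller $a$, it is bounded away from $0$ and $1$, and changes by $O(h^2)$ when $\theta_j$ is flipped. The total divergence is thus at most $CTh^4/n$. Take $h=c_4(n/T)^{1/4}$ in \eqref{eq:assouad}.

(c) Let $\delta$ be a small absolute constant. Define a continuous function $q_*$ as follows. It equals $1/2$ on $[A_0,1]$, solves $(1-q_*\phi)(1-\phi)=Q_0$ on $[A_0-\delta,A_0]$, and is constant on $[0,A_0-\delta]$. For small $\delta$ it is $C$-Lipschitz, with values in $[\frac13,\frac12]$. The corresponding curve $M_*$ satisfies $\max(M_*,Q_0)=\max(M_0,Q_0)$. So the value of hitting is still $Q_0$, and the learner is indifferent on all of $[A_0-\delta,A_0]$.

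Cut this interval into cells of length $2h$. Obtain $q_j$ by adding to $q_*$ a tent of height $h$ on each cell, with a separate sign for each cell and each $j$. On the middle half of a cell, $M$ changes by at least $c_5h$, where $c_5$ does not depend on $\delta$. By \eqref{eq:Q}, $Q$ changes by at most $e\delta h$. Choose $\delta\leq c_5/(2e)$. A first card in the middle half of a cell then forces the learner to guess its sign, and an error costs at least $c_5h/2$. The divergence for each sign is at most $CTh^3/n$, as in (a). Hence $R_T\geq c_6Th$ when $h$ is a small multiple of $(n/T)^{1/3}$, rounded so that the number of cells is an integer.
\end{proof}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:lower}(a) determine the minimax regret up to $\log^2T$, both for monotone opponents and for $c$-stable opponents with $c\geq3$. We do not know whether any logarithm is needed.
\end{remark}

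\section{Away from Stationarity}\label{sec:adv}

Now the opponents may learn, collude and use the whole history. We make one assumption. Given everything determined before the learner's turn in round $r$, a final score $t>\ell_r$ wins with probability $M_r(t)$, whichever cards led to it, and $M_r:[0,1]\to[0,1]$ is non-decreasing and $c$-Lipschitz. The learner knows $c\geq1$ but not $M_r$.

Before her turn, $K\geq2$ advisers suggest thresholds $a_r^k\in[\ell_r,1]$. We compare her with the best adviser in hindsight, evaluated on the curves $M_r$ that actually occurred.

\subsection{Hidden Concavity}

We drop the index $r$ for the moment. Define
\[
\xi(t)=e^{3t/2},\qquad G(t)=e^{-t/2}D(t),\qquad H=J+M,
\]
so that $dE/d\xi=\frac23G$. For $0\leq a\leq1-h$, let $\bar G$ and $\bar H$ be the averages of $G$ and $H$ over $[a,a+h]$.

\begin{lemma}\label{lem:concave}
For any $a'\in[0,1]$, with $\Delta=\xi(a')-\xi(a)$,
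\[
E(a')-E(a)\leq\frac23\Big(\bar G\Delta-\frac{\bar H\Delta^2}{250}\Big)+Cch^2 .
\]
\end{lemma}
\begin{proof}
We have $-G'=e^{-t/2}(H/2+M')\geq\frac12e^{-1/2}(H+M')$. Fix $x$. Since $H'\geq-H$, we have $H\geq H(x)/e$ on $[x,1]$. For $t<x$,
\[
\int_t^x(H+M')\geq(x-t)\big(J(x)+M(t)\big)+M(x)-M(t)\geq(x-t)H(x).
\]
Thus $G$ is non-increasing, and for every $t$,
\[
|G(t)-G(x)|\geq\frac{H(x)}{2e^{3/2}}|t-x|\geq\frac{H(x)}{3e^3}|\xi(t)-\xi(x)| .
\]
Integrating with respect to $\xi$ gives
\[
E(a')\leq E(x)+\frac23\Big(G(x)\big(\xi(a')-\xi(x)\big)-\frac{H(x)}{6e^3}\big(\xi(a')-\xi(x)\big)^2\Big).
\]
Now let $x\in[a,a+h]$. Since $|G'|\leq Cc$, Taylor's formula gives
\[
E(x)+\tfrac23G(x)\big(\xi(a)-\xi(x)\big)\leq E(a)+Cch^2 .
\]
Also $(\xi(a')-\xi(x))^2\geq\Delta^2/2-Ch^2$ and $12e^3<250$. Combine these and average over $x$.
\end{proof}

Suppose the learner uses a threshold $a\in[\ell,1-h]$, scores $X$ and receives $Y\in\{0,1\}$ points. Define
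\[
\hat G=\frac{Ye^{-a}}h\Big(\int_a^{\min(X,a+h)}e^{-x/2}\,dx-e^{-X/2}\one\{X\leq a+h\}\Big).
\]
Winning scores have density $e^aM(t)$ on $(a,1]$. Moreover $|\hat G|\leq1/h$ always, and $|\hat G|\leq1$ if $X>a+h$. Fubini's theorem and these bounds give
\begin{equation}\label{eq:est}
\E\hat G=\bar G,\qquad
\E\hat G^2\leq\frac1{h^2}\int_a^{a+h}M(t)\,dt+J(a+h)\leq\frac{\bar H}h .
\end{equation}
\textbf{The same unknown number $\bar H$ controls the noise and the curvature, so the curvature can pay for the noise.}

\subsection{Following the Advisers}

We use the multiplicative update of Cesa-Bianchi, Mansour and Stoltz~\cite{CMS}. Cancelling its second-order term against curvature is an idea used by van Erven and Koolen~\cite{EK}.

\begin{theorem}\label{thm:adv}
If every $M_r$ is non-decreasing and $c$-Lipschitz, the learner can choose thresholds $a_r\geq\ell_r$, with $O(K)$ operations per round, so that
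\[
\E\max_k\sum_{r=1}^T\big(E_r(a^k_r)-E_r(a_r)\big)\leq C\,c^{1/3}\,T^{1/3}\log^{2/3}K .
\]
For fixed $c\geq6$ and $2\leq K\leq2^{T-1}$, this order in $T$ and $K$ is optimal over all such games, with any number of opponents.
\end{theorem}
\begin{proof}
Let $h=(\log K/(cT))^{1/3}$. If $h\geq1$ the bound is trivial, so assume $h<1$. On $[1-h,1]$ we have $E_r'\leq eh$. Thus, at a cost of at most $eh^2$ per round, we may do two things. If $\ell_r>1-h$, we play $\ell_r$ and ignore the round. Otherwise we replace every suggestion above $1-h$ by $1-h$.

Start with weights $w_1^k=1/K$ and let $\eta=h/500$. Choose $a_r$ and update the weights by
\[
\xi(a_r)=\sum_kw_r^k\,\xi(a_r^k),\qquad w_{r+1}^k=w_r^k(1+z_r^k),
\]
where $z_r^k=\eta\,\hat G_r\cdot(\xi(a_r^k)-\xi(a_r))$, and $z_r^k=0$ in ignored rounds. We have $|z_r^k|\leq1/2$ and $\sum_kw_r^kz_r^k=0$. So the weights remain a probability vector, and $\prod_r(1+z_r^k)\leq K$.

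Let $\E_r$ be the conditional expectation before the learner's turn in round $r$, and put $\Xi_k=\sum_r\E_r[z_r^k-2(z_r^k)^2]$. For $|z|\leq1/2$ we have $(1+z)^{-1}\leq1-z+2z^2$. Successive conditioning gives
\[
\E\Big[e^{\Xi_k}\prod_r(1+z_r^k)^{-1}\Big]\leq1 .
\]
Hence $\E e^{\Xi_k}\leq K$, and $\E\max_k\Xi_k\leq2\log K$ by Jensen's inequality. By Lemma~\ref{lem:concave} and \eqref{eq:est},
\[
\sum_r\big(E_r(a_r^k)-E_r(a_r)\big)\leq\frac{2\,\Xi_k}{3\eta}+Cch^2T .
\]
The upper bound follows from the choice of $h$.

For optimality, use the opponents of Theorem~\ref{thm:lower}(a) with $n=1+\lfloor\log_2K\rfloor$. Their curves $M$ are $6$-Lipschitz. Let the advisers include the best responses to all $2^{n-1}$ choices of signs.
\end{proof}

\begin{remark}
Suppose the advisers suggest $\alpha_k\vee\ell$ for constants $\alpha_k$. Then in each round the resulting threshold is a non-decreasing $1$-Lipschitz function of the lead. The player's own curve $L$ is therefore non-decreasing and $e$-Lipschitz. So if the whole table uses this strategy with $c=en$, the guarantee holds for every player.
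\end{remark}

\section{Appendix}

\subsection{Algorithm}

The rising threshold strategy never stores a table indexed by seatings. It keeps the observations and evaluates $a(\sigma)$ only for the current seating. Each completed epoch requires $O(T^3)$ products of at most $n$ factors. Once the counts are tabulated, a round thus takes $O(nT^3\log T)$ arithmetic operations. We have not optimized this cost or the constants.

\begin{algorithm}
\caption{Rising Threshold Strategy}
\begin{algorithmic}
\For{$r:=1\to T$}
\State Observe the seating $\sigma$ and the lead $\ell$; set $a\gets0$.
\For{each completed epoch}
\State Compute $\oM$ and $\uM$ for $\sigma$, and $\hat\Phi$, from the data of that epoch.
\For{each grid point $x$}
\If{$\oM(x)<\int_x^1\uM(t)\,dt$ or $\hat\Phi(x)\geq2\Gamma\lambda$}
\State $a\gets a\vee x$
\EndIf
\EndFor
\EndFor
\State Play the threshold $a\vee\ell$.
\State Record the score, the roles that faced it as the lead, and who beat it.
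\EndFor
\end{algorithmic}
\end{algorithm}

\end{document}
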